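# Absolute Deviation Is the Asymptotically Optimal Convex Risk for Portfolios of Independent Stable Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konno and Yamazaki proposed absolute deviation as a substitute for variance, and Shinzato and Yasuda argued that the two models have the same typical optimal portfolio. We study this question for $N$ assets whose returns over $p$ periods are i.i.d. symmetric $\kappa$-stable, $1<\kappa<2$, under the budget constraint alone. For $N\ll p\ll N^{\kappa/(\kappa-1)}$, we find the exact leading-order out-of-sample error of expected shortfall and of every nonconstant convex Lipschitz cost that is bounded below. In the same range, no convex permutation-invariant risk functional beats absolute deviation to leading order, provided its minimum over portfolios exceeds its unconstrained infimum. This holds even if the functional is chosen after seeing the data. For a fixed ratio $p/N>1$, we compute the overlap of the mean-variance portfolio in closed form and show that its error has a positive floor independent of the ratio. We also prove that the angle between the two optimal portfolios stays away from zero.

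## Introduction

An investor who minimizes a risk measured on past returns also fits the noise in those returns, and the damage depends on the risk measure. Markowitz [1] used variance. Konno and Yamazaki [2] used absolute deviation, which has the same population optimum for normal returns. Ciliberti and Mézard [3] analyzed the sample problem by the replica method. Shinzato and Yasuda [4] derived a belief propagation algorithm and argued that the two sample optima have the same typical behavior, with cosine close to one. They called this the conjecture of Konno and Yamazaki, and they aimed at a treatment of all cost functions and all return distributions.

For normal returns the comparison is now understood. Simulations [5] and the theory of high-dimensional M-estimation [6, 7, 8] show that the quadratic cost is the best convex cost and that absolute deviation is strictly worse. Much less is known for the stable market of Mandelbrot [9] and Fama [10]. Infinite-variance M-estimation has been analyzed in fixed dimension [11], and in high dimension for Gaussian vectors with a common random scale [12]. Covariance estimators for minimum-variance portfolios under heavy tails are studied in [13], and the limiting spectrum of heavy-tailed covariance matrices was found in [14]. The embedding theorem of Johnson and Schechtman [15] suggests that a large multiple of $N$ periods should suffice for absolute deviation. To our knowledge, neither the exact error nor the best risk measure was known for many independent stable assets.

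We determine both, to leading order, for $N\ll p\ll N^{\kappa/(\kappa-1)}$. The Gaussian ranking is reversed: absolute deviation is asymptotically best among all convex permutation-invariant risks. We then solve the mean-variance model at every fixed ratio $p/N>1$ and disprove the conjecture there.

## Model Setting

The returns $x_{k\mu}$ of asset $k\le N$ in period $\mu\le p$ are independent copies of a variable $Z$ with $\mathbb E e^{itZ}=e^{-|t|^\kappa}$. Unless stated otherwise, $1<\kappa<2$. Put
$$\alpha=\frac pN,\qquad \kappa'=\frac{\kappa}{\kappa-1},\qquad \omega=\mathbb E|Z|=\frac2\pi\Gamma\Big(1-\frac1\kappa\Big).$$
The Lévy measure $\nu$ of $Z$ is symmetric, and $\nu(|b|>t)=c_\kappa t^{-\kappa}$ with $c_\kappa=\frac2\pi\Gamma(\kappa)\sin\frac{\pi\kappa}2$.

Let $A$ be the $p\times N$ matrix with entries $A_{\mu k}=N^{-1/\kappa}x_{k\mu}$. A *portfolio* is a vector $w\in\mathbb R^N$ with $\sum_kw_k=N$. For a cost function $R$, its in-sample cost is
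$$H_R(w)=\sum_{\mu=1}^pR\big((Aw)_\mu\big).$$
The mean-variance (MV) model has $R(u)=u^2/2$, and the absolute deviation (AD) model has $R(u)=|u|$.

In a new period, the normalized return of $w$ has the law of $(1+\Delta(w))^{1/\kappa}Z$, where
$$\Delta(w)=\frac1N\sum_{k=1}^N|w_k|^\kappa-1\ \ge 0 .$$
Thus the true optimum is $\mathbf 1=(1,\dots,1)^{\rm T}$, and $\Delta(w)$ is the out-of-sample error. For $\kappa=2$ it equals $q-1$, where $q=\|w\|_2^2/N$ is the overlap used in [3, 4].

Our main theorems concern the limit
$$\alpha\to\infty,\qquad N\alpha^{1-\kappa}\to\infty. \tag{1}$$
Define, with $\mathrm B$ the beta function,
$$K_\kappa=\frac{c_\kappa}{\omega^\kappa}\,\kappa'\,\mathrm B\Big(2-\kappa,\frac1{\kappa-1}\Big).$$

**Theorem 1 (error formula).** *Let $R$ be a fixed convex Lipschitz function that is nonconstant and bounded below. Put $L_+=R'(+\infty)$, $L_-=-R'(-\infty)$ and $c_R=\mathbb E[ZR'(Z)]$. In the limit (1), $H_R$ has a minimizing portfolio with probability tending to one. Uniformly over its minimizers $w$,*
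$$\alpha^{\kappa-1}\Delta(w)\to K_\kappa\Lambda(R)\quad\text{in probability},\qquad \Lambda(R)=\frac{L_+^\kappa+L_-^\kappa}{2}\Big(\frac{\omega}{c_R}\Big)^\kappa .$$
*Moreover $\Lambda(R)\ge1$, with equality exactly when $R(u)=L|u|+\mathrm{const}$.*

To compare absolute deviation with all convex risks at once, call a portfolio $w$ *efficient* if some nonzero $u\in\mathbb R^p$ satisfies
$$A^{\rm T}u\in\mathbb R\mathbf 1,\qquad (u_\mu-u_{\mu'})\big((Aw)_\mu-(Aw)_{\mu'}\big)\ge0\quad\text{for all }\mu,\mu'. \tag{2}$$

Suppose that $\rho:\mathbb R^p\to\mathbb R$ is convex and invariant under permutations of the periods. If $w$ minimizes $\rho(Aw)$ over portfolios and $\rho(Aw)>\inf_{\mathbb R^p}\rho$, then $w$ is efficient. Indeed, optimality gives a nonzero subgradient $u$ with $A^{\rm T}u\in\mathbb R\mathbf 1$. The subgradient inequality for the exchange of two periods gives the second condition.

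**Theorem 2 (optimality).** *In the limit (1),*
$$\alpha^{\kappa-1}\inf\{\Delta(w):w\text{ is efficient}\}\to K_\kappa\quad\text{in probability}.$$
*The absolute deviation portfolio attains this limit.*

Four comments are in order. First, Theorem 2 needs no growth, smoothness or additivity assumption on $\rho$. It covers variance, expected shortfall, maximal loss and spectral risks. The bound holds on a single event, so $\rho$ may depend on $N$, $p$ and the data.

Second, the error comes from rare large returns. An entry of $A$ of size $\alpha b$, of either sign, pulls the AD weight of its asset to about $(1-|b|/\omega)_+^{1/(\kappa-1)}$. A convex cost cannot react less to an extreme period than to an ordinary one of the same sign, and absolute deviation reacts equally to both. This parallels the minimal gross-error sensitivity of the median [16].

Third, $K_\kappa\to\pi/2$ as $\kappa\uparrow2$. This is the classical inefficiency of absolute deviation for normal data.

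Lastly, convexity cannot be dropped. Take $R(u)=\min(|u|,1)=\int_0^1 1_{\{|u|>t\}}dt$. The bound (T2) of Appendix A shows that $H_R/p$ is uniformly within $O_P(\alpha^{-1/2})$ of its mean. The mean increases with $\Delta$ and has positive slope at zero. Hence any portfolio with $H_R(w)\le H_R(\mathbf 1)$ has $\Delta=O_P(\alpha^{-1/2})$, which beats the rate of Theorem 2 when $\kappa<3/2$.

## Application

The expected shortfall at tail probability $\delta\in(0,1)$ is
$$\mathrm{ES}_\delta(w)=\min_v\Big\{v+\frac1{\delta p}\sum_\mu\big(-(Aw)_\mu-v\big)_+\Big\}.$$

**Corollary.** *Fix $\delta$ and let $\mathbb P(Z>v_\delta)=\delta$. In the limit (1), minimizers of $\mathrm{ES}_\delta$ exist with probability tending to one and satisfy*
$$\alpha^{\kappa-1}\Delta(w)\to\frac{K_\kappa}2\Big(\frac{\omega}{\mathbb E[Z;Z>v_\delta]}\Big)^\kappa\quad\text{in probability}.$$

The mean-variance model can be solved at every ratio. Define
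$$\varphi(x)=\int_0^\infty \exp\big(-t-xt^{2/\kappa}\big)\,dt .$$
For $\alpha>1$, let $\theta(\alpha)$ be the unique positive solution of $\varphi(\theta)=1/\alpha$.

**Theorem 3.** *Let $1<\kappa\le2$, $N\to\infty$ and $p/N\to\alpha\in(1,\infty)$. Then, in probability,*
$$\frac{\|w_{\rm MV}\|_2^2}{N}\to q(\alpha)=\frac{\Gamma(1+4/\kappa)}{2\Gamma(1+2/\kappa)^2}-\frac2\kappa+\frac{\alpha\theta'(\alpha)}{\theta(\alpha)} . \tag{3}$$
*Furthermore,*
$$\Delta(w_{\rm MV})\ge\frac{2}{\Gamma(1+\kappa)\,\Gamma(1+2/\kappa)^\kappa}-1-o_P(1). \tag{4}$$
*The constant in (4) is positive when $\kappa<2$.*

For $\kappa=2$ we have $\theta=\alpha-1$, and (3) becomes the familiar $q=\alpha/(\alpha-1)$. For $\kappa=3/2$, the MV error is asymptotically above $0.15$ at every fixed $\alpha$. By comparison, the AD error in the limit (1) is about $0.72/\sqrt\alpha$.

**Theorem 4.** *Under the assumptions of Theorem 3, let $\vartheta_N$ be the angle between $w_{\rm MV}$ and any minimizer $w_{\rm AD}$ of the absolute deviation. Then*
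$$\lim_{c\downarrow0}\limsup_{N\to\infty}\mathbb P(\vartheta_N<c)=0 .$$

The conjecture in the form given in [4] therefore fails at every finite $\alpha>1$. For normal returns this is already implicit in [6, 7, 8]. The argument in [4] replaces the zero-temperature AD message by its linear branch. That branch applies only to the periods in which the optimal portfolio has zero return, and the message saturates in the other periods.

## Conclusion

For i.i.d. symmetric stable returns with $1<\kappa<2$, variance and absolute deviation are not interchangeable. At each fixed ratio the mean-variance error exceeds a constant that does not depend on the ratio. In the limit (1), the absolute deviation error is $(K_\kappa+o_P(1))\alpha^{1-\kappa}$, and no efficient portfolio does better to leading order.

These results do not cover penalties or further constraints on the weights, preprocessing of individual returns, or risks that depend on the order of the periods. The best convex risk at a fixed finite ratio remains open.

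## Appendix A: Reduction to the Large Jumps

We use two standard tools. Below, $\sigma_i$ are independent uniform signs.

**(T1)** Symmetrization and contraction [17]. If the $a_i$ are independent integrable random vectors, $T$ is bounded, and $f$ is 1-Lipschitz with $f(0)=0$, then
$$\mathbb E\sup_{w\in T}\Big|\sum_i\big(f(a_i\cdot w)-\mathbb Ef(a_i\cdot w)\big)\Big|\le4\,\mathbb E\sup_{w\in T}\Big|\sum_i\sigma_i\,a_i\cdot w\Big| .$$

**(T2)** Vapnik–Chervonenkis (VC) bounds [18]. A class of VC dimension $d$ cuts at most $(el/d)^d$ subsets from $l\ge d$ points. For $l$ i.i.d. points, the largest difference between frequency and probability over the class has expectation at most $C\sqrt{d/l}$. Counting supports shows that the slabs $\{a\in\mathbb R^p:|v\cdot a-t|\le r\}$ with $s$-sparse $v$ have VC dimension $O(s\log(ep/s))$.

**Notation.** Appendices A–C work in the limit (1), with
$$\varepsilon=\alpha^{1-\kappa},\qquad n=N\varepsilon,\qquad \tau=e^{-\sqrt{\log\alpha}} .$$
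Thus $n\to\infty$, $p\varepsilon=n\alpha$ and $p=n\alpha^\kappa$. The number $\tau$ is eventually smaller than every negative power of $\log\alpha$ and larger than every negative power of $\alpha$. Constants $C,c>0$ may depend on $\kappa$ and on parameters declared fixed.

Let $D(t)=|t|^\kappa-1-\kappa(t-1)$, so that $N\Delta(w)=\sum_kD(w_k)$ for portfolios. We have
$$D(1+d)\asymp\min(d^2,|d|^\kappa),\qquad D(t+d)\le C\big(D(t)+d^2\big),\qquad |D'(t)|\le C|t-1| .$$
Let $W_M$ be the compact convex set of portfolios with $\sum_kD(w_k)\le Mn$. Every $w\in W_M$ can be written as $\mathbf 1+d'+d''$ with
$$\|d'\|_\infty\le1,\qquad \|d'\|_2^2+\|d''\|_\kappa^\kappa\le Cn,\qquad \|w-\mathbf 1\|_1\le CN\sqrt\varepsilon. \tag{5}$$

**Large jumps.** The Lévy–Itô decomposition gives $A=A^\circ+B$ with independent symmetric parts. The matrix $B$ collects the jumps of modulus greater than $\tau\alpha$. Write these jumps as $\alpha b_i$, at independent uniform positions $(\mu_i,k_i)$. The $b_i$ form a Poisson process of intensity $n\nu$ on $\{|b|>\tau\}$.

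The number $m$ of jumps has mean $\bar m=c_\kappa n\tau^{-\kappa}$. Both $\bar m/\alpha$ and $\bar m^2/N$ are $o(n)$. Let $\mathcal C$ be the set of rows containing a jump, and let $F$ be the set of columns containing none. By Jensen's inequality, the expectation of a convex function of $A^\circ$ is at most that of the same function of $A$.

Call a jump *isolated* if no other jump shares its row or column. Whatever its size, a jump fails to be isolated with probability at most $2\bar m/N$. Hence there are $o_P(n)$ non-isolated jumps. Also, if $f_\alpha\to f$ pointwise and $|f_\alpha(b)|\le C\min(b^2,|b|)$, then
$$\frac1n\sum_{i\text{ isolated}}f_\alpha(b_i)\to\int f\,d\nu\quad\text{in probability}. \tag{6}$$
Indeed, Campbell's formula and dominated convergence reduce (6) to the sum over all jumps of a fixed bounded function that vanishes near zero. That normalized sum has variance $O(1/n)$.

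Define the reduced cost
$$\Phi_R(w)=\frac{c_R}{\kappa}\sum_kD(w_k)+\frac1\alpha\sum_{\mu\in\mathcal C}R\big((Bw)_\mu\big).$$

**Lemma.** *Fix $M>0$ and $\eta\in(0,1)$.*

*(a) There are random numbers $h(R)$, not depending on $w$, such that*
$$\sup_R\sup_{w\in W_M}\big|\alpha^{-1}H_R(w)-h(R)-\Phi_R(w)\big|=o_P(n),$$
*where $R$ ranges over all convex 1-Lipschitz functions.*

*(b) Let $j=\lfloor n/\log^2\alpha\rfloor$. With probability tending to one, every $w\in W_M$ has at most $j$ rows with $|(A^\circ w)_\mu|\ge\eta^2\alpha$.*

**Proof.** *Step 1: width.* The vector $\xi=\alpha^{-1}A^{\circ{\rm T}}\sigma$ has i.i.d. symmetric coordinates with Lévy measure $\varepsilon\nu$ restricted to $[-\tau,\tau]$. Each even cumulant is $O(\varepsilon\tau^{2-\kappa})$. Hence $\mathbb E|\xi_k|^r\le C_r\varepsilon\tau^{2-\kappa}$ for every $r\ge2$. Since $\kappa'>2$, (5) and Hölder's inequality give
$$\mathcal W:=\mathbb E\sup_{W_M}|\sigma\cdot A^\circ w|\le C\alpha\,\mathbb E\big[|\xi\cdot\mathbf 1|+n^{1/2}\|\xi\|_2+n^{1/\kappa}\|\xi\|_{\kappa'}\big]\le Cn\alpha\tau^{(2-\kappa)/\kappa'} .$$

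*Step 2: tails.* For fixed $t_0>0$ and all $w\in W_M$,
$$p\,\mathbb E\big(|(A^\circ w)_1|-t_0\alpha\big)_+\le Cn\alpha(\tau^{2-\kappa}+\varepsilon). \tag{7}$$
To see this, split $w$ into $\mathbf 1+d'$ and $d''$, and split the threshold in half. The first part of $(A^\circ w)_1$ has variance at most $C(\tau\alpha)^{2-\kappa}$, so it contributes at most $Cp\varepsilon\tau^{2-\kappa}$. For the second part, replace $A^\circ$ by $A$. This gives a variable $sZ$ with $s^\kappa\le C\varepsilon$, which contributes at most $Cps^\kappa\alpha^{1-\kappa}\le Cp\varepsilon^2$.

*Step 3: uniformity in $R$.* Let $f_t(u)=(u-t)_+$ and
$$Y_t=\sup_{w\in W_M}\Big|\sum_\mu\big[f_t((A^\circ w)_\mu)-\mathbb Ef_t((A^\circ w)_\mu)\big]\Big| .$$
We treat three ranges of $t$.

- For $0\le t\le1$, apply (T1) to $f_0$ after adjoining a constant coordinate. This gives $\mathbb E\sup_tY_t\le4(\mathcal W+\sqrt p)$.
- For $t_1\le t\le2t_1$, use $f_t(u)=(t/t_1)f_{t_1}(t_1u/t)$. Then (T1) gives $\mathbb E\sup_tY_t\le8\mathcal W$. The interval $[1,\alpha]$ needs $O(\log\alpha)$ such blocks.
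- For $t\ge\alpha$, use $0\le f_t\le f_\alpha$ and (7).

Since $\sqrt p=\sqrt n\,\alpha^{\kappa/2}$, we obtain $\mathbb E\sup_{t\ge0}Y_t\le Cn\alpha\tau^c$. The same holds with $f_t(-u)$ in place of $f_t(u)$.

Take $t=\eta^2\alpha/2$ and use (7). The number of rows in (b) is then $O_P(n\tau^c)$, uniformly in $w$. This proves (b).

Every convex 1-Lipschitz $R$ is a constant plus integrals of $f_t(u)$ and $f_t(-u)$, $t\ge0$, against signed measures of total variation at most 3. Therefore, uniformly in $R$ and $w$,
$$\sum_\mu R((A^\circ w)_\mu)=p\,\mathbb ER((A^\circ w)_1)+o_P(n\alpha). \tag{8}$$

*Step 4: the mean.* Put $d=w-\mathbf 1$. The increments
$$R((Aw)_1)-R((A\mathbf 1)_1)\qquad\text{and}\qquad R((A^\circ w)_1)-R((A^\circ\mathbf 1)_1)$$
agree unless $1\in\mathcal C$. Their expectations differ by at most
$$\mathbb E|(Bd)_1|+2\frac{\bar m}{p}\,\mathbb E|(A^\circ d)_1|\le C(\tau\alpha)^{1-\kappa}\sqrt\varepsilon+C\frac{\bar m}p=o(\varepsilon).$$

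Let $g$ be the density of $Z$. Then
$$\frac d{ds}\mathbb ER(sZ)=\int uR'(u)\,s^{-2}g(u/s)\,du .$$
By Scheffé's lemma this tends to $c_R$ as $s\to1$, uniformly over $|R'|\le1$. Taking $s=(1+\Delta(w))^{1/\kappa}$ gives
$$\mathbb ER((A^\circ w)_1)=\mathbb ER((A^\circ\mathbf 1)_1)+\frac{c_R}\kappa\Delta(w)+o(\varepsilon). \tag{9}$$

*Step 5: rows with jumps.* We have $|R(x+y)-R(x)-R(y)+R(0)|\le2|x|$. Since $\mathcal C$ is independent of $A^\circ$, (T1) gives
$$\mathbb E\sup_{W_M}\sum_{\mu\in\mathcal C}|(A^\circ w)_\mu|\le C\bar m+4\mathcal W=o(n\alpha).$$
Together with (8) and (9), this proves (a). ∎

## Appendix B: Proof of the Error Formula

**Proof of Theorem 1.** The function $R$ is not affine, so $c_R>0$. For $\lambda>0$ define
$$g_{\alpha,b}(t)=\frac{R(\alpha bt)-R(\alpha b)}\alpha,\qquad v_\alpha(b,\lambda)=\min_t\Big[\lambda\frac{c_R}\kappa D(t)+g_{\alpha,b}(t)\Big].$$
We have $|g_{\alpha,b}(t)|\le C|b||t-1|$. Since $R$ is bounded below, comparison with $t=0$ shows that the minimizer is bounded uniformly in $b$ and $\alpha\ge1$. Comparison with $t=1$ then shows that it satisfies $D(t)\le C\min(b^2,1)$. Consequently $|v_\alpha(b,\lambda)|\le C\min(b^2,|b|)$.

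As $\alpha\to\infty$, $g_{\alpha,b}$ converges locally uniformly. On $t\ge0$ its limit is $L|b|(t-1)$, where $L=L_{\operatorname{sgn}b}$. Negative values of $t$ are worse than $t=0$ in the limiting problem. With $x=L|b|/(\lambda c_R)$, the limiting minimizer is
$$T(x)=(1-x)_+^{1/(\kappa-1)} .$$
The limiting minimum is $-\lambda c_R\psi(x)/\kappa$, where
$$\psi(x)=(\kappa-1)(1-x)_+^{\kappa'}+\kappa x-(\kappa-1).$$

Now $\psi(0)=\psi'(0)=0$ and $\psi''(x)=\kappa'(1-x)_+^{\kappa'-2}$. Also $\frac d{dx}D(T(x))=x\psi''(x)$. Integration by parts gives
$$(\kappa-1)\int_0^\infty\psi(x)\frac{\kappa\,dx}{x^{\kappa+1}}=\int_0^\infty D(T(x))\frac{\kappa\,dx}{x^{\kappa+1}}=\kappa'\,\mathrm B(2-\kappa,\kappa'-1). \tag{10}$$
Therefore (6) yields
$$\frac1n\sum_{i\text{ isolated}}v_\alpha(b_i,\lambda)\to V(\lambda)=-\frac{c_R}{\kappa}\,\frac{K_\kappa\Lambda(R)}{\kappa-1}\,\lambda^{1-\kappa}. \tag{11}$$

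Define a comparison portfolio $\hat w$ as follows.

- On the column of an isolated jump, use the minimizer that defines $v_\alpha(b_i,1)$.
- On every other column containing a jump, use $0$.
- On $F$, use the common value $1+O(m/N)$ that meets the budget.

The last two groups contribute $o_P(n)$ to $\sum_kD(\hat w_k)$. By (6), there is a fixed $M>K_\kappa\Lambda(R)$ such that $\hat w\in W_M$ with probability tending to one.

Let $w\in W_M$ satisfy $H_R(w)\le H_R(\hat w)$. The Lemma, applied to a multiple of $R$, gives
$$\Phi_R(w)\le\Phi_R(\hat w)+o_P(n). \tag{12}$$
On rows with non-isolated jumps, $B\hat w$ vanishes. Since $R$ is bounded below, $w$ can gain at most $Cm/\alpha=o_P(n)$ on these rows. Thus
$$\frac{c_R}\kappa\sum_kD(w_k)+\sum_{i\text{ isolated}}g_{\alpha,b_i}(w_{k_i})\le nV(1)+o_P(n).$$
If the first term is multiplied by $\lambda$, the left side is at least $nV(\lambda)-o_P(n)$ by (11). Subtracting,
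$$(\lambda-1)\frac{c_R}{\kappa}\,\frac{\Delta(w)}\varepsilon\ge V(\lambda)-V(1)-o_P(1).$$
Letting $\lambda\to1$ from each side shows that $\Delta(w)/\varepsilon\to K_\kappa\Lambda(R)$, uniformly over such $w$.

The set of portfolios with $H_R\le H_R(\hat w)$ is closed and convex, and it contains $\hat w$. We have shown that, with probability tending to one, it has no point with $\Delta=M\varepsilon$. It therefore lies in $W_M$. Hence minimizers exist and obey the formula.

Finally, $c_R\le\omega(L_++L_-)/2$, with equality exactly when $R$ is affine on each side of zero. Strict convexity of $L\mapsto L^\kappa$ now gives the statement about $\Lambda$. ∎

**Proof of the Corollary.** Let $R_v(u)=(-u-v)_+$. Its parameters are $L_+=0$, $L_-=1$ and $c_{R_v}=\mathbb E[Z;Z>v]$. Construct $\hat w$ for $R_{v_\delta}$.

Suppose that $w\in W_M$ and $\mathrm{ES}_\delta(w)\le\mathrm{ES}_\delta(\hat w)$. If $v$ attains the minimum defining $\mathrm{ES}_\delta(w)$, then $H_{R_v}(w)\le H_{R_v}(\hat w)$. The number $v$ is an empirical quantile of $-Aw$. By (T2) for half-spaces in $\mathbb R^N$, we have $v\to v_\delta$ uniformly over $W_M$.

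Hence $\Phi_{R_v}-\Phi_{R_{v_\delta}}=o_P(n)$ on $W_M$. Since the Lemma is uniform in $R$, (12) holds for $R_{v_\delta}$. The rest of the proof is unchanged, because $\mathrm{ES}_\delta$ is convex. ∎

## Appendix C: Proof of Optimality

The matrix $A$ is injective almost surely, so an AD minimizer is efficient. Theorem 1 therefore gives the upper bound in Theorem 2.

For the lower bound it suffices to consider efficient $w\in W_M$ with $M=K_\kappa$. Fix $\eta\in(0,1)$. All estimates below hold with probability tending to one, simultaneously for all such $w$ and all $u$ satisfying (2). Write $z=Aw$.

*Step 1: splitting the cost.* By the monotonicity in (2), there is a convex $R:\mathbb R\to\mathbb R$ with $u_\mu\in\partial R(z_\mu)$ for every $\mu$. Choose subgradients $l_-\le l_+$ of $R$ at $-\eta^2\alpha$ and $\eta^2\alpha$. Let $\bar R$ agree with $R$ between these points and continue affinely with slopes $l_\pm$.

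Let $\bar u$ be $u$ clipped to $[l_-,l_+]$, so that $\bar u_\mu\in\partial\bar R(z_\mu)$. Set
$$v=\frac{u-\bar u}{\alpha},\qquad y=A^{\rm T}v .$$
If $v_\mu\ne0$, then $|z_\mu|\ge\eta^2\alpha$ and $v_\mu$ has the sign of $z_\mu$. Thus $v$ is supported on $\mathcal C\cup E$, where
$$E=\{\mu:|(A^\circ w)_\mu|\ge\eta^2\alpha\}.$$
Part (b) of the Lemma gives $|E|\le j$.

Rescale $u$ and $R$ so that $\max|l_\pm|=1$. If $l_+=l_-=0$, allow any positive rescaling for now. By (2), $w$ minimizes $\alpha^{-1}H_{\bar R}(w')+y\cdot w'$ over portfolios $w'$. For any fixed $M'\ge M$, the Lemma gives
$$\Phi_{\bar R}(w)+y\cdot w\le\Phi_{\bar R}(w')+y\cdot w'+o_P(n)\qquad(w'\in W_{M'}). \tag{13}$$
We choose $M'$ large enough to contain the perturbations used below.

*Step 2: the vector $v$ is small.* Apply (13) to $w'=w\pm d$, where $d$ is supported on $F$, has sum zero, and satisfies $\|d\|_2^2=n$. Since $Bd=0$, we get $|y\cdot d|\le Cn$. If $\bar y$ is the mean of $y$ over $F$, it follows that
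$$\sum_{k\in F}(y_k-\bar y)^2\le Cn .$$
Hence at least $0.9N$ columns satisfy $|y_k-\bar y|\le C\sqrt\varepsilon$.

The support of $v$ has size at most $s=\lceil2\bar m\rceil+j$, and $s\log(ep/s)=o(N)$. Apply (T2) to the i.i.d. columns of $A$. With $v$ and $\bar y$ held fixed, we obtain
$$\mathbb P_Z\Big(\big|N^{-1/\kappa}\|v\|_\kappa Z-\bar y\big|\le C\sqrt\varepsilon\Big)\ge0.8 .$$
Since $Z$ is symmetric and has a bounded density,
$$|\bar y|\le C\sqrt\varepsilon,\qquad \|v\|_\kappa\le CN^{1/\kappa}\sqrt\varepsilon. \tag{14}$$

If $l_+=l_-=0$, then $v=u/\alpha$ and (14) holds for every positive multiple of $u$. This contradicts $u\neq0$. So $\max|l_\pm|=1$ from now on.

*Step 3: the vector $v$ cannot offset many jumps.* Let $J$ be the set of columns of isolated jumps with $|b_i|\ge\eta$. It is independent of $A^\circ$, and $|J|\asymp n$. We claim that, for every fixed $\eta'>0$,
$$\#\{k\in J:|(A^{\circ{\rm T}}v)_k|>\eta'\}=o_P(n). \tag{15}$$

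Write $v=v^1+v^2$, where $v^1$ keeps the coordinates in $E$ and the $j$ coordinates of largest modulus. The vector $v^1$ is $2j$-sparse. If $j=0$ it vanishes, and otherwise $j\log(ep/j)=o(n)$. For a fresh column $a^\circ$ of $A^\circ$, (14) gives $\mathbb E|v^1\cdot a^\circ|\le C\sqrt\varepsilon$. Markov's inequality and (T2), applied to the columns in $J$, prove (15) for $v^1$.

The vector $v^2$ is supported on $\mathcal C$, and (14) gives
$$\|v^2\|_\infty\le C\sqrt\varepsilon\,\big(N/(j+1)\big)^{1/\kappa}.$$
Conditionally on the jumps, (T1) gives
$$\mathbb E\sup_{x\in[-1,1]^{\mathcal C}}\sum_{k\in J}|(A^{\circ{\rm T}}x)_k|\le\omega|J|\Big(\frac mN\Big)^{1/\kappa}+4\omega m\Big(\frac{|J|}N\Big)^{1/\kappa}\le Cm\Big(\frac mN\Big)^{1/\kappa}.$$
Consequently
$$\sum_{k\in J}|(A^{\circ{\rm T}}v^2)_k|=O_P\Big(\sqrt\varepsilon\,\bar m\Big(\frac{\bar m}{j+1}\Big)^{1/\kappa}\Big)=o_P(n).$$
This proves (15).

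*Step 4: almost every large jump lowers its asset's weight.* Put
$$\ell_+=\max(l_+,0),\qquad \ell_-=\max(-l_-,0),\qquad \bar c=\frac{\omega(\ell_++\ell_-)}2 .$$
Then $\max\ell_\pm=1$, so $\omega/2\le\bar c\le\omega$. Also $0\le c_{\bar R}\le\bar c$.

Consider the isolated jumps with $|b_i|\ell_{\operatorname{sgn}b_i}\ge\eta$. Their columns belong to $J$. For each of them put $x_i=|b_i|\ell_{\operatorname{sgn}b_i}/\bar c$. We have $T(x_i)\le T(\eta/\omega)<1$ and $T(x_i)^{\kappa-1}\ge1-x_i$. So there is a constant $\eta'>0$, depending only on $\eta$ and $\kappa$, such that for all $t\ge T(x_i)+\eta$,
$$c_{\bar R}(t^{\kappa-1}-1)+\bar cx_i\ \ge\ \bar c\big(\min(t,1)^{\kappa-1}-1+x_i\big)\ \ge\ 2\eta' . \tag{16}$$

Discard the $o_P(n)$ jumps whose row lies in $E$ or whose column is counted in (15). Let $I$ be the set of remaining jumps with $w_{k_i}\ge T(x_i)+2\eta$.

For $i\in I$ we have $|\alpha b_iw_{k_i}|\ge2\eta^2\alpha$. Hence $z_{\mu_i}$ has the sign of $b_i$, and
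$$y_{k_i}=(A^{\circ{\rm T}}v)_{k_i}+\alpha b_iv_{\mu_i}\ge-\eta' .$$
Moreover, $t\mapsto\bar R(\alpha b_it)/\alpha$ has slope $\bar cx_i$ on $t\ge\eta$. By (16), lowering each $w_{k_i}$, $i\in I$, by $\eta$ decreases the left side of (13) by at least $\eta\eta'|I|$.

Restore the budget by adding $\eta|I|/|F|=O(\varepsilon)$ to each coordinate in $F$. By (5), (14) and the bound on $D'$, this costs $O(n\sqrt\varepsilon)$. Hence (13) forces $|I|=o_P(n)$.

*Step 5: summation.* The function $D$ is nonnegative and decreases on $(-\infty,1]$. Therefore
$$\sum_kD(w_k)\ge\sum_iD\big(\min(T(x_i)+2\eta,1)\big)-o_P(n),$$
where the sum runs over all the jumps considered at the start of Step 4.

On each half-line, the summand (taken as zero for excluded jumps) is bounded and monotone in $|b_i|$. By the Glivenko–Cantelli theorem on $\{|b|\ge\eta\}$, the sum divided by $n$ differs from its $\nu$-integral by $o_P(1)$, uniformly in $\ell_\pm$.

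The image of $\nu$ under $b\mapsto x$ has, on $(0,\infty)$, the density
$$c_\kappa\frac{\ell_+^\kappa+\ell_-^\kappa}{2\bar c^{\,\kappa}}\,\frac{\kappa}{x^{\kappa+1}}\ \ge\ \frac{c_\kappa}{\omega^\kappa}\,\frac{\kappa}{x^{\kappa+1}} .$$
It follows that
$$\frac{\Delta(w)}\varepsilon\ge\frac{c_\kappa}{\omega^\kappa}\int_{2\eta/\omega}^\infty D\big(\min(T(x)+2\eta,1)\big)\frac{\kappa\,dx}{x^{\kappa+1}}-o_P(1).$$
As $\eta\downarrow0$, the main term increases to $K_\kappa$ by (10). This proves Theorem 2. ∎

## Appendix D: The Mean-Variance Model

Here $1<\kappa\le2$ and $p/N\to\alpha\in(1,\infty)$. Write $\gamma=\kappa/2$, $G=(A^{\rm T}A)^{-1}$ and $\langle Q\rangle=N^{-1}\operatorname{tr}Q$. Then
$$w_{\rm MV}=\frac{N\,G\mathbf 1}{\mathbf 1^{\rm T}G\mathbf 1}.$$

Let $S>0$ have Laplace transform $e^{-t^\gamma}$, so that $\mathbb ES^{-r}=\Gamma(1+r/\gamma)/\Gamma(1+r)$ for $r>0$. Let $a$ be a row or column of $A$, and let $Q\succeq0$ be fixed. Take $g\sim\mathcal N(0,Q)$ independent of $S$. Then
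$$a^{\rm T}Qa\ \overset{d}{=}\ 2S\Big(\frac{\|g\|_\kappa^\kappa}N\Big)^{1/\gamma}. \tag{17}$$
This identity, used in [19], follows by averaging $e^{-ta^{\rm T}Qa}=\mathbb E_ge^{i\sqrt{2t}\,a\cdot g}$ over $a$.

*Step 1: invertibility.* We show that, with probability tending to one,
$$\|Aw\|_2^2\ge cN^{1-2/\kappa}\|w\|_\kappa^2\qquad\text{for all }w\in\mathbb R^N. \tag{18}$$
We use a large auxiliary sample, as in [20]. Put $\delta=(\alpha-1)/3$, fix an integer $K$, and choose $s$ with $\mathbb P(s|Z|\le1)\le1/K$.

Suppose some $w$ has $N^{-1/\kappa}\|w\|_\kappa=s$ and $\|Aw\|_2^2<\delta N$. For large $N$, the slab $\{|a\cdot w|\le1\}$ then contains at least $(1+\delta)N$ rows. Add $(K-1)p$ independent rows. With conditional probability at least $1/2$, the slab contains at most $3p$ rows in total.

The half-spaces $\{a:a\cdot w\le1\}$ have VC dimension $N$. Applying (T2) to the rows and their negatives shows that slabs cut at most $(2eKp/N)^N$ subsets. By exchangeability, the probability that such a $w$ exists is at most
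$$2\,(2eKp/N)^N\,2^{3p}\,K^{-(1+\delta)N}.$$
This tends to zero for large $K$, and (18) follows by homogeneity.

*Step 2: negative moments.* We have $1/G_{kk}=a^{\rm T}\Pi a$, where $a$ is column $k$ and $\Pi$ is an independent projection of rank $p-N+1$. Apply (17) and use
$$\|g\|_\kappa^{-1}\le\|g\|_{\kappa'}/\|g\|_2^2 .$$
Here $\|g\|_2^2$ is chi-squared with $p-N+1$ degrees of freedom, and each coordinate of $g$ has variance at most one. Hence every fixed moment of $G_{kk}$ is bounded as $N\to\infty$.

Since $\gamma>1/2$, we can fix $r\in(2,3)$ with $1-1/r<\gamma$. Averaging (18) over $w\sim\mathcal N(0,G^{r+1})$ and using Jensen's inequality gives
$$\Big(\frac1N\sum_k\big((G^{r+1})_{kk}\big)^\gamma\Big)^{1/\gamma}\le C\langle G^r\rangle .$$
Spectral interpolation gives
$$(G^r)_{kk}\le (G_{kk})^{1/r}\big((G^{r+1})_{kk}\big)^{1-1/r}.$$
Hölder's inequality in $k$ now yields $\langle G^r\rangle\le O_P(1)\langle G^r\rangle^{1-1/r}$. Thus
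$$\langle G^r\rangle=O_P(1). \tag{19}$$

*Step 3: the resolvent.* The limiting spectrum is known [14]. We derive the equations needed on the negative real axis. For $\zeta>0$ put
$$G(\zeta)=(A^{\rm T}A+\zeta)^{-1},\qquad \tilde G(\zeta)=\zeta(AA^{\rm T}+\zeta)^{-1}.$$
With superscripts marking a deleted column $a_k$ or row $a_\mu$, Schur's formula gives
$$G_{kk}(\zeta)=\frac1{\zeta+a_k^{\rm T}\tilde G^{(k)}(\zeta)a_k},\qquad \tilde G_{\mu\mu}(\zeta)=\frac1{1+a_\mu^{\rm T}G^{(\mu)}(\zeta)a_\mu}.$$

Deleting a row changes $G(\zeta)$ by a positive semidefinite matrix of trace at most $1/\zeta$. Deleting a column changes $\tilde G(\zeta)$ by one of trace at most 1. By the bounded differences inequality, the empirical laws of both diagonals concentrate. Along a subsequence they have deterministic limits for all rational $\zeta>0$.

When $\|Q\|$ is bounded, the Gaussian Poincaré inequality gives $\operatorname{Var}\|g\|_\kappa^\kappa=O(N)$ in (17). The limiting laws are therefore those of $1/(\zeta+\beta S)$ and $1/(1+\tilde\beta S)$, where
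$$\tilde\beta^{\gamma}=C_0\,\mathbb E(\zeta+\beta S)^{-\gamma},\qquad \beta^\gamma=C_0\,\alpha\,\mathbb E(1+\tilde\beta S)^{-\gamma}.$$
Here $C_0>0$ depends only on $\kappa$. The Laplace transform of $S$ gives
$$\varphi(x)=\Gamma(1+\gamma)\,\mathbb E(S+x)^{-\gamma}=\mathbb E\frac S{S+x}.$$
With $x=\zeta/\beta$, the two equations imply $\varphi(x)=\alpha\varphi(1/\tilde\beta)$. For a constant $C_1=C_1(\kappa)$ we obtain
$$\zeta=C_1x\,\varphi(x)^{1/\gamma}\,\theta\Big(\frac\alpha{\varphi(x)}\Big),\qquad \lim\langle G(\zeta)\rangle=\frac{1-\varphi(x)}\zeta. \tag{20}$$

By (19), the last limit stays bounded as $\zeta\downarrow0$, so $x\to0$. Expand
$$\varphi(x)=1-s_1x+s_2x^2+O(x^3),\qquad s_1=\Gamma(1+1/\gamma),\quad s_2=\tfrac12\Gamma(1+2/\gamma).$$
Then (20) becomes
$$\lim\langle G(\zeta)\rangle=g_0-\zeta g_0^2\Big(\frac{s_2}{s_1^2}-\frac1\gamma+\frac{\alpha\theta'(\alpha)}{\theta(\alpha)}\Big)+O(\zeta^2),\qquad g_0=\frac{s_1}{C_1\theta(\alpha)} .$$
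The bracket is $q(\alpha)$. On the other hand,
$$\big|\langle G(\zeta)\rangle-\langle G\rangle+\zeta\langle G^2\rangle\big|\le\zeta^{r-1}\langle G^r\rangle .$$
Let $N\to\infty$ and then $\zeta\downarrow0$. By (19), $\langle G\rangle\to g_0$ and $\langle G^2\rangle\to g_0^2q(\alpha)$ in probability. These limits do not depend on the subsequence.

We also have $\beta\to s_1/g_0$ and $N^{-1}\sum_k|G_{kk}-G_{kk}(\zeta)|\le\zeta\langle G^2\rangle$. So the empirical law of the $G_{kk}$ converges to that of $g_0/(s_1S)$. By Step 2, its moments converge too.

*Step 4: from traces to portfolios.* Let $Q$ be $G$, $G^2$ or $\operatorname{diag}\big((G_{kk})^{\kappa-1}\big)G$. Multiplying the columns of $A$ by random signs preserves its law and turns $\mathbf 1^{\rm T}Q\mathbf 1$ into $\sigma^{\rm T}Q\sigma$. Given $A$, this has mean $\operatorname{tr}Q$ and variance at most $2\|Q\|_F^2$.

By (19), $\|G\|=o_P(\sqrt N)$, so $\|Q\|_F^2=o_P(N^2)$. Hence
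$$N^{-1}\mathbf 1^{\rm T}Q\mathbf 1=\langle Q\rangle+o_P(1).$$
The first two choices of $Q$ give (3). The third choice and Hölder's inequality give
$$1+\Delta(w_{\rm MV})\ge\frac{\big|N^{-1}\sum_k(w_{\rm MV})_k(G_{kk})^{\kappa-1}\big|^\kappa}{\big(N^{-1}\sum_k(G_{kk})^\kappa\big)^{\kappa-1}}\ \to\ \frac{\mathbb ES^{-\kappa}}{(\mathbb ES^{-1})^\kappa}.$$
This is (4). For $\kappa<2$ the variable $S$ is not constant, so the ratio exceeds one by Jensen's inequality. ∎

## Appendix E: Failure of the Konno–Yamazaki Conjecture

Almost surely, every AD minimizer has zero return in at least $N-1$ periods. Otherwise, optimality would place a signed sum of the rows with nonzero return in the span of $\mathbf 1$ and at most $N-2$ other rows. For each of the finitely many choices of rows and signs, this has probability zero.

Put $v=G\mathbf 1$, a positive multiple of $w_{\rm MV}$. The Sherman–Morrison formula gives
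$$(Av)_\mu=\frac{a_\mu^{\rm T}G^{(\mu)}\mathbf 1}{1+a_\mu^{\rm T}G^{(\mu)}a_\mu}.$$
Given the other rows, the numerator has the law of $sZ$ with
$$s=N^{-1/\kappa}\|G^{(\mu)}\mathbf 1\|_\kappa\ \ge\ N^{-1}\mathbf 1^{\rm T}G^{(\mu)}\mathbf 1\ \to\ g_0>0 .$$
The denominator is $O_P(1)$ by (17) and (19).

Fix $\delta>0$. By Markov's inequality there is $\eta>0$ such that, for large $N$ and with probability at least $1-\delta$, at most $N/4$ rows have $|(Av)_\mu|\le\eta$.

Let $A'$ be $A$ with its entries of modulus greater than $K$ replaced by zero. For a large fixed $K$, at most $N/4$ rows are changed, with probability tending to one. The entries of $A'$ are symmetric with variance $O(1/N)$, so (T1) gives
$$\sup_{\|d\|_2\le1}\|A'd\|_1=O_P(\sqrt N).$$

For any real $t$, set $d=v-tw_{\rm AD}$. On rows where $w_{\rm AD}$ has zero return, $Ad$ equals $Av$. On the events above, at least $N/2-1$ rows therefore satisfy $|(A'd)_\mu|>\eta$. With probability at least $1-2\delta$ for large $N$, it follows that
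$$\min_t\|v-tw_{\rm AD}\|_2\ge c_\delta\sqrt N .$$
The left side equals $\|v\|_2\sin\vartheta_N$, and $\|v\|_2^2/N\to g_0^2q(\alpha)$. Since $\delta$ was arbitrary, Theorem 4 follows. ∎

## References

1. H. Markowitz, *Portfolio Selection* (Wiley, 1959).
2. H. Konno and H. Yamazaki, Management Sci. **37**, 519 (1991).
3. S. Ciliberti and M. Mézard, Eur. Phys. J. B **57**, 175 (2007).
4. T. Shinzato and M. Yasuda, arXiv:1008.3746 (2010).
5. I. Kondor, S. Pafka and G. Nagy, J. Banking Finance **31**, 1545 (2007).
6. D. Bean, P. Bickel, N. El Karoui and B. Yu, Proc. Natl. Acad. Sci. USA **110**, 14563 (2013).
7. C. Thrampoulidis, E. Abbasi and B. Hassibi, IEEE Trans. Inf. Theory **64**, 5592 (2018).
8. P. C. Bellec and T. Koriyama, arXiv:2312.13254 (2023).
9. B. Mandelbrot, J. Business **36**, 394 (1963).
10. E. F. Fama, Management Sci. **11**, 404 (1965).
11. R. A. Davis, K. Knight and J. Liu, Stochastic Process. Appl. **40**, 145 (1992).
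12. U. Adomaityte, L. Defilippis, B. Loureiro and G. Sicuro, arXiv:2309.16476 (2023).
13. X. Fonseca, arXiv:2606.27462 (2026).
14. S. Belinschi, A. Dembo and A. Guionnet, Commun. Math. Phys. **289**, 1023 (2009).
15. W. B. Johnson and G. Schechtman, Acta Math. **149**, 71 (1982).
16. F. R. Hampel, J. Amer. Statist. Assoc. **69**, 383 (1974).
17. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Theorem 4.12 and Lemma 6.3.
18. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Section 8.3.
19. C. Bordenave and A. Guionnet, Probab. Theory Related Fields **157**, 885 (2013).
20. J. Komlós, J. Pach and G. Woeginger, Discrete Comput. Geom. **7**, 163 (1992).
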